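# Tight Bounds for the VC-Dimension of Polynomial Networks without an Output Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on how many points a network with polynomial activation functions can realize every Boolean-valued function exactly, with output equal to 0 or 1 and no final threshold. Let the network have $w$ weights, depth $s$, and activation functions of degree at most $d$. For almost all pointsets the answer is at most $w$. For suitably chosen pointsets we prove that it is $\Theta(ws\log d)$. For every fixed activation function of degree $d\ge2$ it is $(1+o(1))ws\log d$ when $s\to\infty$ and $w/s\to\infty$, as is the ordinary VC-dimension. With integer inputs and rational weights of polynomial length, quadratic networks reach only $\Theta(w\min(s,\log w))$. For quadratic recurrent networks with time-varying input and $r$ repetitions the answer is $\Theta(wrs)$. Our construction also computes every Boolean function of $n$ variables exactly with $O(2^{n/2})$ arithmetic operations, or with $O(2^{n/3})$ nonscalar multiplications. Both orders are optimal.

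## 1. Introduction

The VC-dimension of a deep network can greatly exceed its number of weights, because one real weight can hold many bits and the later layers can read them. Koiran and Sontag [8] used this to obtain quadratic VC-dimension. Sakurai [14] proved the bound $\Theta(ws\log d)$ for polynomial networks, and $\Theta(wrs\log d)$ for their recurrent version. The upper bounds rest on the method of Goldberg and Jerrum [6], later refined in [12]. Nearly tight bounds for piecewise linear networks are given in [1].

One aim of [14] is to separate the role of polynomials from that of constant segments. Yet its polynomial networks still contain one piecewise constant function, the threshold applied to the output. We ask what remains when it is removed. A piecewise linear network loses nothing on a finite pointset, since a steep ramp can replace the threshold. A polynomial network has no such replacement. To label $N$ points exactly, its $w$ weights must satisfy $N$ polynomial equations, and all $2^N$ such systems must be solvable.

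There are good reasons to expect $N=O(w)$. The functions of the network lie in a variety of dimension at most $w$ (see [7]), and almost all pointsets obey $N\le w$. Moreover, the decoder of [14] reads one bit per iteration of a polynomial map, and no decoder of that form can be exact (Section 3).

The same difficulty occurs in circuit complexity. Some Boolean functions of $n$ variables need arithmetic circuits of size $\Omega(2^{n/2})$, even with arbitrary real constants (Gashkov [5]; Turán and Vatan [16]). Turán and Vatan attained this order for sign-representation by arithmetic circuits, and for exact computation by piecewise linear circuits. For exact computation by arithmetic circuits we know of no earlier bound below Lupanov's $O(2^n/n)$ [9]. The difficulty also occurs over the complex numbers, where there are no signs and a classifier must test for zero. Pardo and Sebastián [10] give upper bounds on the VC-dimension in that setting.

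Our results are as follows. Exact outputs are possible on $\Theta(ws\log d)$ points, for any $w$ between $h$ and $h^2$, where $h$ is the number of units (Theorem 5.1). For every fixed nonlinear polynomial activation function, removing the threshold does not even change the leading constant (Theorem 5.2). These bounds also determine the VC-dimension of complex zero sets (Corollary 5.8), and the construction closes the gap for arithmetic circuits (Corollary 6.2). Recurrent networks are treated in Theorem 7.1.

The weights that hold the bits are real parts of roots of unity. Their arithmetic nature matters. With the threshold, rational codes of $O(s)$ bits suffice for quadratic networks, since the codes of [14] fill intervals of length $2^{-O(s)}$. Without it, rational weights of polynomial length give only $O(w\log w)$ on integer inputs, whatever the depth (Theorems 4.2 and 5.9).

## 2. Terminology

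A *unit* applies a real polynomial, its *activation function*, to an affine combination of external inputs and outputs of earlier units. An *architecture* $G$ specifies an acyclic graph of units, their activation functions, and an output unit. Connections may skip layers. The *weights* are the coefficients of the affine combinations, including biases, and their number is $w$. The number of units is $h$. The *depth* $s$ is the largest number of units on a path.

All activation functions have degree at most $d$, where $d\ge2$. The network is *quadratic* when $d=2$. A *linear unit* has the identity as its activation function.

We write $f_G(\mathbf w;\mathbf x)$ for the output. Points $\mathbf x_1,\dots,\mathbf x_N$ are *exactly shattered* if for every $\mathbf b\in\{0,1\}^N$ there is a $\mathbf w$ with
$$f_G(\mathbf w;\mathbf x_i)=b_i\qquad(1\le i\le N).$$
The largest such $N$ is the *exact VC-dimension* of $G$. The ordinary VC-dimension requires only that $f_G(\mathbf w;\mathbf x_i)>0$ if and only if $b_i=1$, so it is at least as large.

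A *signal* is an affine combination of at most four unit outputs or external inputs. Applying a polynomial of degree at most $d$ to a signal costs one layer and $O(1)$ weights. So does multiplying two signals, by $4xy=(x+y)^2-(x-y)^2$. A sum of two such products is again a signal. A linear combination of $m$ signals costs one linear unit and $O(m)$ weights.

Throughout, $\log$ means $\log_2$. Implied constants are absolute unless stated otherwise.

## 3. Determination of the exact VC-dimensions

Upper bounds on the ordinary VC-dimension apply unchanged, so the main task is the lower bound. Two observations restrict how it can be proved. First, the points must be special. Sontag [15] has a related result for thresholded outputs.

**Proposition 3.1.** *If $N>w$, the $N$-tuples of points that are exactly shattered by $G$ form a set of measure zero.*

*Proof.* Let $K$ be the field generated by the coefficients of the activation functions, and let $n$ be the input dimension. For almost all tuples the $nN$ coordinates are algebraically independent over $K$. Suppose that $\mathbf w$ realizes a nonconstant $\mathbf b$ on such a tuple. Then $f_G(\mathbf w;\cdot)$ is nonconstant, so each $\mathbf x_i$ satisfies a nontrivial equation over $K(\mathbf w)$. Comparing transcendence degrees gives $nN\le w+N(n-1)$, that is, $N\le w$. □

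Second, the bits cannot be shifted out one at a time by a fixed map. The argument is standard in the theory of polynomial automata [2].

**Proposition 3.2.** *Let $F:\mathbb R^m\to\mathbb R^m$ and $\varphi:\mathbb R^m\to\mathbb R$ be polynomial maps. The number of words in $\{0,1\}^r$ of the form $(\varphi(F^i(x)))_{0\le i<r}$ is bounded independently of $r$.*

*Proof.* The points $x$ that give a binary word of length $r$ form an algebraic set. These sets decrease with $r$, so by Hilbert's basis theorem they are eventually equal to one set $V$. Each $\varphi\circ F^i$ takes only the values 0 and 1 on $V$. It is therefore constant on each of the finitely many irreducible components of $V$. □

Our decoder will thus produce no stored bit until its last stage. The preceding layers only erase the information that was not asked for.

## 4. Upper bounds for feedforward networks

### 4.1. Real weights

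We use Warren's theorem [17] in the form given in [6]: if $N\ge w$, then $N$ real polynomials of degree at most $\Delta$ in $w$ variables have at most
$$(8e\Delta N/w)^w \tag{4.1}$$
sign vectors in $\{-,0,+\}^N$. The following consequence is known ([6], [14]). We record it with its leading constant.

**Theorem 4.1.** *The ordinary and the exact VC-dimension are at most $w\,(s\log d+\log(s\log d)+O(1))$.*

*Proof.* The output has degree at most $d+\dots+d^s\le2d^s$ in $\mathbf w$. If $N\ge w$ points are shattered, (4.1) gives $N/w\le s\log d+\log(16e)+\log(N/w)$, and the bound follows. □

### 4.2. Rational and algebraic weights

An exact equation, unlike an inequality, can be reduced modulo a prime. Such reductions are familiar in algebraic complexity (see [4]). For positive integers $D,B$, let $\mathcal W(D,B)$ be the set of real roots of nonzero integer polynomials with degree at most $D$ and leading coefficient at most $2^B$ in absolute value. Thus $\mathcal W(1,B)$ consists of the rationals with denominator at most $2^B$.

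**Theorem 4.2.** *Let $f(\mathbf w;\mathbf x)$ be a polynomial with integer coefficients, and fix a set of integer points. At most $(wB+1)^{4wD}$ Boolean-valued functions on this set have the form $f(\mathbf w;\cdot)$ with $\mathbf w\in\mathcal W(D,B)^w$. Hence such weights exactly shatter at most $4wD\log(wB+1)$ integer points.*

*Proof.* For each prime $p$, let $O_p$ be the ring of complex numbers integral over the localization $\mathbb Z_{(p)}$. Fix a ring homomorphism $\pi_p:O_p\to\overline{\mathbb F}_p$, by taking the quotient by a maximal ideal containing $p$.

Put $J=wB+1$, and suppose that $\mathbf w$ realizes a Boolean-valued function. The product of the $w$ leading coefficients has at most $wB$ prime factors. So one of the first $J$ primes, say $p\le J^2$, divides none of them. All weights then lie in $O_p$. The image of each has degree at most $D$ over $\mathbb F_p$, and is therefore one of at most $2p^D$ elements.

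Now $\pi_p(f(\mathbf w;\mathbf x))=f(\pi_p(\mathbf w);\mathbf x)$ and $\pi_p(0)\ne\pi_p(1)$. Thus $p$ and $\pi_p(\mathbf w)$ determine the function. There are at most $J(2J^{2D})^w\le J^{4wD}$ possibilities. □

## 5. Lower bounds for polynomial networks

**Theorem 5.1.** *There are constants $c>0$ and $s_0$ with the following property. For all $d\ge2$ and $s_0\le s\le h\le w\le h^2$, some architecture with at most $w$ weights, at most $h$ units, and depth at most $s$ exactly shatters at least $c\,ws\log d$ integer points.*

**Theorem 5.2.** *Fix any real polynomial $\sigma$ of degree $d\ge2$. Consider architectures with at most $w$ weights and depth at most $s$, whose output unit is linear and whose other units all use $\sigma$. When $s\to\infty$ and $w/s\to\infty$, their largest exact VC-dimension and their largest ordinary VC-dimension are both $(1+o(1))ws\log d$. The lower bound is attained on Boolean points.*

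As in [14], an encoder selects a stored real number, and a decoder reads one bit from it. We begin with the code.

Let $T_m$ and $S_m$ be the Chebyshev polynomials defined by $T_m(\cos\phi)=\cos m\phi$ and $S_m(\cos\phi)=\sin m\phi/\sin\phi$. Both have degree at most $m$. As polynomials in $y$ they satisfy
$$T_{ab}=T_a\circ T_b,\qquad S_{ab}=(S_a\circ T_b)\,S_b, \tag{5.1}$$
$$T_{a+b}=T_aT_b+(y^2-1)S_aS_b,\qquad S_{a+b}=T_aS_b+S_aT_b. \tag{5.2}$$

Fix positive integers $k,t,\lambda$ and distinct primes $p_1,\dots,p_k$ with $2^{t+1}<p_j<2^\lambda$. Let $M=p_1\cdots p_k$. For $1\le a\le2^t$ and $1\le l\le t$, let $\mathrm{bit}_l(a)$ be the coefficient of $2^{l-1}$ in the binary expansion of $a-1$. Any array of $kt$ bits is then represented by numbers $a_1,\dots,a_k\in\{1,\dots,2^t\}$.

**Lemma 5.3.** *For any such $a_1,\dots,a_k$ there is a code $\theta\in[-1,1]$ with*
$$T_{M/p_j}(\theta)=\cos(2\pi a_j/p_j)\qquad(1\le j\le k).$$
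*For each $j$, this value determines $a_j$.*

*Proof.* By the Chinese remainder theorem, take $a$ with $a\equiv a_j\pmod{p_j}$ for all $j$. Put $\theta=\cos(2\pi a/M)$. Then $T_{M/p_j}(\theta)=\cos(2\pi a/p_j)$, as required. The last claim holds because $0<a_j<p_j/2$. □

Isolating a residue by raising to a cofactor is the reduction used by Pohlig and Hellman [11] for discrete logarithms. Here it erases the other $k-1$ numbers without leaving an error term. Only $2^t$ possible values remain, few enough for interpolation.

**Lemma 5.4.** *For $m\ge1$, the signal $T_m(y)$ can be computed from a signal $y$ with at most $\log_dm+4$ layers and $O(1+\log_dm)$ weights.*

*Proof.* Write $m=\sum_{i<\ell}m_id^i$, where $0\le m_i<d$ and $\ell=\lfloor\log_dm\rfloor+1$. Start with $y_0=y$, $z_0=U_0=1$ and $V_0=0$. For $0\le i<\ell$ compute
$$\begin{aligned}
y_{i+1}&=T_d(y_i),& z_{i+1}&=z_iS_d(y_i),\\
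\xi_i&=T_{m_i}(y_i),& \eta_i&=z_iS_{m_i}(y_i),\qquad \eta_i'=(y^2-1)\eta_i,\\
U_{i+1}&=U_i\xi_i+V_i\eta_i',& V_{i+1}&=U_i\eta_i+V_i\xi_i.
\end{aligned}$$
By (5.1), $(y_i,z_i)=(T_{d^i}(y),S_{d^i}(y))$ and $(\xi_i,\eta_i)=(T_{m_id^i}(y),S_{m_id^i}(y))$. By (5.2), $(U_i,V_i)$ is the corresponding pair with index $m\bmod d^i$. Hence $U_\ell=T_m(y)$.

Each $i$ costs $O(1)$ weights. By induction, the depths of $y_i,z_i,\xi_i,\eta_i,\eta_i'$ above $y$ are at most $i,\ i+1,\ i+1,\ i+2,\ i+3$, respectively. Those of $U_i$ and $V_i$ are at most $i+3$. □

The decoder is told which bit to read by Boolean inputs. The *address* of $(j,l)$ consists of the $j$-th unit vector $\mathbf e\in\{0,1\}^k$, the $l$-th unit vector $\mathbf e'\in\{0,1\}^t$, and the $\lambda$ binary digits of $p_j$.

**Lemma 5.5.** *A fixed network computes $T_{M/p_j}(\theta)$ from $\theta$ and $\mathbf e$ with at most $\log_dM+5k$ layers and $O(\log_dM+k)$ weights.*

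*Proof.* Put $\theta_0=\theta$ and $\theta_i=e_i\theta_{i-1}+(1-e_i)T_{p_i}(\theta_{i-1})$. This applies every $T_{p_i}$ except $T_{p_j}$, so $\theta_k=T_{M/p_j}(\theta)$. By Lemma 5.4, stage $i$ needs at most $\log_dp_i+5$ layers and $O(1+\log_dp_i)$ weights. □

A separate interpolation table for each prime would be too large. The next lemma uses one table for all of them.

**Lemma 5.6.** *A fixed network with $O(\lambda)$ layers, $O(k+2^t\lambda)$ weights, and a linear output unit computes $\mathrm{bit}_l(a)$ from $y=\cos(2\pi a/p_j)$ and the address of $(j,l)$, for all $j,l$ and $1\le a\le2^t$.*

*If $kt2^t\le d$, a single unit computes this bit from $y$ and the integer input $\iota=(j-1)t+l$.*

*Proof.* Write $p=p_j$ and $\zeta=\exp(2\pi\sqrt{-1}/p)$. The matrix
$$R(y)=\begin{pmatrix}2y&-1\\1&0\end{pmatrix}$$
has eigenvalues $\zeta^{\pm a}$. For $1\le b\le2^t$, the $4\times4$ matrix $X_b=R(y)\otimes R(\cos(2\pi b/p))$ therefore has eigenvalues $\zeta^{\pm a\pm b}$. Since $0<a+b<p$, summing geometric series gives
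$$\delta_b:=\frac1{2p}\operatorname{tr}\sum_{i=0}^{p-1}X_b^i=\begin{cases}1&\text{if }a=b,\\0&\text{otherwise.}\end{cases} \tag{5.3}$$

Two linear units, with $O(k)$ weights, compute
$$\omega=\sum_ie_i\cos(2\pi/p_i)\qquad\text{and}\qquad \frac1{2p}=\sum_i\frac{e_i}{2p_i}.$$
Lemma 5.4 gives $\cos(2\pi b/p)=T_b(\omega)$, and hence $X=X_b$, with $O(\lambda)$ layers and weights. Put $P_m=X^m$ and $H_m=\sum_{i<m}X^i$. For $c\in\{0,1\}$,
$$H_{2m+c}=H_m+P_mH_m+cP_m^2,\qquad P_{2m+c}=P_m^2\,(I+c(X-I)).$$
Start from $(H_0,P_0)=(0,I)$, and let $c$ run through the digits of $p$, most significant first. We obtain $H_p$ after $\lambda$ stages of constant size. Thus each $\delta_b$ costs $O(\lambda)$ layers and weights. We compute all $\delta_b$ in parallel and output
$$\sum_{b=1}^{2^t}\delta_b\sum_{i=1}^te_i'\,\mathrm{bit}_i(b)=\mathrm{bit}_l(a). \tag{5.4}$$

For the second claim, the $kt2^t$ possible values of $y+3\iota$ are distinct. Take as activation function the polynomial of degree less than $kt2^t$ that interpolates the required bits. □

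Next we attach the encoder. It is the bilinear encoder of [14, Theorem 5.8], with unit vectors as inputs.

**Lemma 5.7.** *Let $g\ge1$ and $Z=\log_dM+k+2^t\lambda$. There is an architecture that exactly shatters $g^2kt$ Boolean points and has*

- *depth at most $\log_dM+5k+O(\lambda)$,*
- *$g^2+O(g+Z)$ weights and $O(g+Z)$ units.*

*If $kt2^t\le d$ and integer points are allowed, we may omit $2^t\lambda$ from $Z$ and replace $O(\lambda)$ by $O(1)$.*

*Proof.* The encoder has inputs $\mathbf u,\mathbf v\in\{0,1\}^g$ and computes
$$\theta=\sum_{i'=1}^gv_{i'}\Big(\sum_{i=1}^g\theta_{i,i'}u_i\Big).$$
The inner sums are computed by $g$ linear units, which we call *storage units*. The encoder has depth three, $O(g)$ units and $g^2+O(g)$ weights. We follow it by the networks of Lemmas 5.5 and 5.6.

The point with index $(i,i',j,l)$ consists of the $i$-th unit vector $\mathbf u$, the $i'$-th unit vector $\mathbf v$, and the address of $(j,l)$. In the second version the address is replaced by $(\mathbf e,\iota)$. Given labels for these points, let $\theta_{i,i'}$ be the code of the $kt$ labels with first indices $i,i'$. At the point $(i,i',j,l)$ the encoder returns this code. By Lemmas 5.3, 5.5 and 5.6, the output equals the label. □

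*Proof of Theorem 5.1.* Let $\varepsilon>0$ be a small constant, and let $s_0$ be large in terms of $\varepsilon$. Put
$$m=\lfloor\varepsilon s\rfloor,\quad g=\lfloor\varepsilon\sqrt w\rfloor,\quad Q=\max(d,m^4),\quad k=\Big\lceil\frac{m\log d}{\log Q}\Big\rceil,\quad t=\Big\lfloor\frac{\log Q}8\Big\rfloor.$$
Since $k\le m\le Q^{1/4}$, the prime number theorem supplies $k$ primes in $(Q,2Q]$. They exceed $2^{t+1}$, and we may take $\lambda=O(\log Q)$. Also $m\log d/\log Q\ge1$, so
$$\log_dM\le\frac{2m\log d}{\log Q}\cdot\frac{2\log Q}{\log d}=4m.$$

If $Q=m^4$, then $2^t\lambda=O(\sqrt m\log m)=O(m)$, and we use the first version of Lemma 5.7. Otherwise $Q=d$ and $kt2^t\le d^{1/4}d^{1/8}d^{1/8}\le d$, so we use the second.

In both cases the depth is $O(m)$, there are $O(g+m)$ units, and there are $g^2+O(g+m)$ weights. The implied constants do not depend on $\varepsilon$ or $d$. Since $g\le\varepsilon h$ and $m\le\varepsilon s$, these quantities are at most $s$, $h$ and $w$ when $\varepsilon$ is small. The number of points is
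$$g^2kt\ge g^2m\log d/16=\Omega(ws\log d).\qquad\square$$

*Proof of Theorem 5.2.* The upper bound is Theorem 4.1. For the lower bound, put
$$Q=\lceil s\log s\rceil,\qquad k=\Big\lfloor\frac{s-\sqrt s}{\log_d(2Q)+5}\Big\rfloor,\qquad t=\lfloor\log s-\log\log s\rfloor.$$
For large $s$ there are at least $k$ primes in $(Q,2Q]$, and they exceed $2^{t+1}$. Take $\lambda=O(\log s)$. The first version of Lemma 5.7 has depth at most $s-\sqrt s+O(\log s)\le s$. Moreover, $Z=O(s)$ and $kt=(1-o(1))s\log d$.

It remains to change the activation functions to $\sigma$. The range of $\sigma$ contains an interval $[\mu-\rho,\mu+\rho]$ with $\rho>0$. Give each storage unit the activation function $\sigma$ and weights $w_{i,i'}$ such that $\sigma(w_{i,i'})=\mu+\rho\theta_{i,i'}$. The next layer absorbs the affine correction.

The translates $\sigma(x),\sigma(x+1),\dots,\sigma(x+d)$ span all polynomials of degree at most $d$, since the $i$-th finite difference of $\sigma$ has degree $d-i$. Hence each remaining unit other than the output can be replaced by $d+1$ parallel $\sigma$-units. This preserves the depth and does not duplicate the $g^2$ stored weights.

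The network now has $g^2+O_d(g+s)$ weights. Since $w/s\to\infty$, we can take $g^2=(1-o(1))w$. □

**Corollary 5.8.** *Theorems 4.1, 5.1 and 5.2 also hold for the VC-dimension of the zero sets $\{\mathbf x: f_G(\mathbf w;\mathbf x)=0\}$, with complex weights and inputs.*

*Proof.* An exactly shattered set is shattered by the zero sets. For the upper bound, $N$ polynomials of degree at most $\Delta$ in $w$ variables over a field have at most $\binom{N\Delta+w}{w}$ zero patterns [13]. For $N\ge w$ this is less than (4.1). □

Finally, Theorem 4.2 is tight for rational weights of polynomial length.

**Theorem 5.9.** *Fix $C\ge1$, and let $s_0\le s\le w$ and $\log w\le B\le w^C$, where $s_0$ is a large constant. Allow the activation functions $x$ and $x^2$, integer inputs, and weights in $\mathcal W(1,B)$. Then the largest exact VC-dimension is $\Theta(w\min(s,\log w))$, with constants depending only on $C$.*

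*Proof.* The upper bound follows from Theorems 4.1 and 4.2. For the lower bound, take $t=\lfloor\varepsilon\min(s,\log w)\rfloor$ and $g=\lfloor\varepsilon\sqrt w\rfloor$ with $\varepsilon$ small. Let the encoder store integers $a\in\{1,\dots,2^t\}$ directly. Compute
$$\delta_b=\prod_{b'\ne b}\frac{a-b'}{b-b'}\qquad(1\le b,b'\le2^t)$$
by balanced product trees, with one linear unit for each factor, and apply (5.4). This decoder has depth $O(t)$ and $O(4^t)$ weights, whose denominators are at most $\max(4,2^t)$. The network exactly shatters $g^2t$ points. □

We do not know whether $O(w\log w)$ remains valid for rational weights of unrestricted length.

## 6. Lower bounds on the Boolean cube

Although the shattered points must be special, they may form a whole Boolean cube.

**Theorem 6.1.** *For large $n$ and every integer $m$ with $n\le m\le2^{n/2}$, the cube $\{0,1\}^n$ is exactly shattered by a quadratic architecture with depth $O(m)$, $O(2^n/m)$ weights, and $O(m+\sqrt{2^n/m})$ units.*

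*Proof.* Choose a power of two $t$ with $\frac14\log m<t\le\frac12\log m$. The interval $(m/4,m]$ contains two consecutive powers of two. So there is a power of two $k$ such that $kt$ lies in this interval and $2^n/(kt)$ is a square $g^2$. Take $k$ primes in $(m^2,2m^2]$ and $\lambda=O(\log m)$. Then $\log M\le k\lambda=O(m)$ and $Z=O(m)$.

Split the $n$ inputs into blocks of $\log g$, $\log g$, $\log k$ and $\log t$ bits. A block of $i$ bits is converted into a unit vector of length $2^i$ with $O(2^i)$ products and $i$ layers, by multiplying successively by each variable and its complement. This gives $\mathbf u,\mathbf v,\mathbf e,\mathbf e'$. The digits of $p_j$ are linear functions of $\mathbf e$ and cost $O(k\lambda)=O(m)$ weights in all.

We have mapped the cube bijectively onto the $g^2kt$ points of Lemma 5.7. The bounds follow from that lemma, since $g^2<4\cdot2^n/m$ and $n\le m\le2^n/m$. □

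An *arithmetic circuit* has gates $+,-,\times$ of fan-in two, whose operands are inputs, real constants, or earlier gates. A multiplication is *nonscalar* if neither operand is a constant. The circuit *computes* a Boolean function if its output equals the function at every point of the cube.

**Corollary 6.2.** *In the worst case, computing a Boolean function of $n$ variables by an arithmetic circuit takes*

(i) *$\Theta(2^{n/2})$ gates;*

(ii) *$\Theta(2^{n/3})$ nonscalar multiplications, if other gates are not counted;*

(iii) *$\Theta(2^n/n)$ gates, if the constants are rational and their denominators have $2^{O(n)}$ bits.*

*Proof.* A quadratic network yields a circuit with $O(w)$ gates and at most $h$ nonscalar multiplications. Theorem 6.1 with $m=\lfloor2^{n/2}\rfloor$ and $m=\lfloor2^{n/3}\rfloor$ gives the upper bounds in (i) and (ii). For (iii), every function has a Boolean circuit of size $O(2^n/n)$ [9], which we simulate by $xy$ and $1-x$.

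The lower bounds follow by counting; the one in (i) is that of [5] and [16]. Suppose that $L$ gates suffice for all $2^{2^n}$ functions. We may assume $n\le L\le2^{n-1}$. There are $2^{O(Ln)}$ circuits with unspecified constants. Each defines an integer polynomial of degree at most $2^L$ in the inputs and at most $2L$ constants. By (4.1) it computes $2^{O(L^2)}$ Boolean functions, which proves (i). Under the restriction in (iii), Theorem 4.2 reduces this number to $2^{O(Ln)}$, which proves (iii).

Every circuit with at most $L$ nonscalar multiplications is an instance of one architecture. It has $L$ layers of two squaring units, a linear output unit, and all forward connections, hence $O(L(L+n))$ weights. Theorem 4.1 gives $2^n=O(L^2(L+n))$, which proves (ii). □

For comparison, over $\mathbb F_2$ the worst-case number of nonscalar multiplications is $\Theta(2^{n/2})$ [3].

## 7. The exact VC-dimension of recurrent networks

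We use the model of [14] with time-varying input. A feedforward network $F$ of depth $s$, with $h$ units, $w$ weights and several outputs, updates a state by
$$\mathbf x(\tau+1)=F(\mathbf z(\tau),\mathbf x(\tau),\mathbf w),\qquad\mathbf x(0)=\mathbf 0.$$
An input point is a real sequence $\mathbf z(0),\dots,\mathbf z(r-1)$. The output is one coordinate of $\mathbf x(r)$, and only this final value is required to be Boolean.

**Theorem 7.1.** *For $r\ge1$ and $s_0\le s\le h\le w\le h^2$, where $s_0$ is a large constant, the largest exact VC-dimension of quadratic recurrent networks is $\Theta(wrs)$.*

*Proof.* The unfolded network has degree at most $2^{rs+1}$ in its $w$ weights. The proof of Theorem 4.1 therefore gives the upper bound.

For the lower bound we use two state variables $x_1,x_2$ and the encoder of Lemma 5.7, with $g=\lfloor\varepsilon\sqrt w\rfloor$. Its inputs are held constant, so the selected code $\theta$ is available at every repetition.

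An *instruction* replaces $(x_1,x_2)$ by two polynomials of degree at most two in $x_1,x_2,\theta$. If their twenty coefficients are supplied as external inputs, one fixed network of constant size executes any instruction. For small $\varepsilon$, we can fit the encoder and $\lfloor\varepsilon s\rfloor$ such networks in series into $F$. The input sequence can then prescribe any $L=r\lfloor\varepsilon s\rfloor$ instructions.

Take $t=\lfloor\frac12\log L\rfloor$ and $k=\lfloor L/(8\log L)\rfloor$ primes in $(L^2,2L^2]$. The program for $(j,l)$ first sets the state to $(T_0(\theta),T_1(\theta))=(1,\theta)$. The standard doubling instructions
$$(2x_1^2-1,\ 2x_1x_2-\theta)\qquad\text{and}\qquad(2x_1x_2-\theta,\ 2x_2^2-1)$$
change $(T_m(\theta),T_{m+1}(\theta))$ into the same pair with $m$ replaced by $2m$ and by $2m+1$, respectively. Following the binary digits of $M/p_j$, we reach $x_1=\cos(2\pi a_j/p_j)$ after at most $\log M+1$ instructions.

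By Lemma 5.3, $\mathrm{bit}_l(a_j)$ is a polynomial in $x_1$ of degree less than $2^t$, whose coefficients depend only on $j$ and $l$. We clear $x_2$ and evaluate this polynomial by Horner's rule, using $2^t$ instructions of the form $(x_1,\ x_1x_2+c)$. The program has length at most $3L/8+\sqrt L+3\le L$. We pad it with identity instructions and take $x_2$ as the output.

The programs do not depend on the labels. Choosing the codes as in Lemma 5.7, we exactly shatter $g^2kt=\Omega(wrs)$ input sequences. □

For fixed $d$, Theorem 7.1 has the same order as the thresholded bound of [14]. We have not determined the dependence on growing $d$, nor the exact VC-dimension for inputs that are constant in time.

## 8. References

[1] Bartlett, P. L., N. Harvey, C. Liaw, and A. Mehrabian: Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, *Journal of Machine Learning Research*, **20**(63), 1–17 (2019).

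[2] Benedikt, M., T. Duff, A. Sharad, and J. Worrell: Polynomial automata: zeroness and applications, *Proc. 32nd Symposium on Logic in Computer Science* (2017).

[3] Boyar, J., R. Peralta, and D. Pochuev: On the multiplicative complexity of Boolean functions over the basis $(\wedge,\oplus,1)$, *Theoretical Computer Science*, **235**, 43–57 (2000).

[4] Bürgisser, P.: Cook's versus Valiant's hypothesis, *Theoretical Computer Science*, **235**, 71–88 (2000).

[5] Gashkov, S. B.: The complexity of the realization of Boolean functions by circuits and formulas in bases whose elements realize continuous functions (in Russian), *Problemy Kibernetiki*, **37**, 57–118 (1980).

[6] Goldberg, P. and M. Jerrum: Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning*, **18**, 131–148 (1995).

[7] Kileel, J., M. Trager, and J. Bruna: On the expressive power of deep polynomial neural networks, arXiv:1905.12207 (2019).

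[8] Koiran, P. and E. D. Sontag: Neural networks with quadratic VC dimension, *Journal of Computer and System Sciences*, **54**, 190–198 (1997).

[9] Lupanov, O. B.: A method of circuit synthesis (in Russian), *Izvestiya VUZ, Radiofizika*, **1**, 120–140 (1958).

[10] Pardo, L. M. and D. Sebastián: Erzeugungsgrad, VC-dimension and neural networks with rational activation function, arXiv:2504.11345 (2025).

[11] Pohlig, S. and M. Hellman: An improved algorithm for computing logarithms over GF($p$) and its cryptographic significance, *IEEE Transactions on Information Theory*, **24**, 106–110 (1978).

[12] Rojas, J. M. and M. Vidyasagar: An improved bound on the VC-dimension of neural networks with polynomial activation functions, arXiv:math/0112208 (2001).

[13] Rónyai, L., L. Babai, and M. K. Ganapathy: On the number of zero-patterns of a sequence of polynomials, *Journal of the AMS*, **14**, 717–735 (2001).

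[14] Sakurai, A.: Tight bounds for the VC-dimension of feedforward and recurrent networks of piecewise polynomial activation function units, Advanced Research Laboratory, Hitachi, Ltd.

[15] Sontag, E. D.: Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters, *Neural Computation*, **9**, 337–348 (1997).

[16] Turán, G. and F. Vatan: On the computation of Boolean functions by analog circuits of bounded fan-in, *Journal of Computer and System Sciences*, **54**, 199–212 (1997).

[17] Warren, H. E.: Lower bounds for approximation by nonlinear manifolds, *Transactions of the AMS*, **133**, 167–178 (1968).
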